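# When There Are Too Many Experts to Clip: Optimal Heavy-Tailed Regret for Dynamic Programs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moulin, Esposito and van der Hoeven showed that one can compete with $N$ experts at regret $O(\sqrt{\theta T\log N})$ when each expert's loss has second moment at most an unknown $\theta$. Their algorithms clip every expert separately, which is infeasible when the experts are, for example, the paths of a graph. We obtain the same regret, with no additional logarithmic factor, in time $\tilde O(n^3)$ per round whenever the experts are the solutions of a dynamic program of size $n$. This covers shortest paths, fixed-size subsets, parse trees and strategies in extensive-form games. Only the total loss of each solution needs a bounded second moment. The construction also gives best-of-both-worlds and high-probability guarantees, and its rate is minimax optimal on every directed acyclic graph. Two barriers mark its limits. Black-box access to exponential weights cannot give this rate with polynomially many queries. For every moment order below two, attaining the minimax rate requires solving a testing problem on which all statistics of low coordinate degree fail.

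## 1 Introduction

We consider prediction with expert advice when the experts form a set $\mathcal W$ of $N$ combinatorial objects, such as the paths of a graph. In each round $t=1,\dots,T$, the learner chooses a distribution $p_t$ on $\mathcal W$. The environment then reveals a loss for each component, such as each edge. The loss $\ell_t(w)$ of an expert is the sum of the losses of its components. Writing $\ell_t(p)=\sum_w p(w)\ell_t(w)$, we measure performance by the pseudo-regret

$$R_T=\max_{u\in\mathcal W}R_T(u),\qquad R_T(u)=\mathbb E\Big[\sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(u)\big)\Big].$$

For bounded losses, Hedge has regret $O(\sqrt{T\log N})$. Its weights factor over components, so dynamic programming runs it efficiently even when $N$ is exponential (Takimoto and Warmuth, 2003).

Heavy tails change this picture. Moulin et al. (2025) showed that, if only second moments are bounded, the range term in standard regret bounds can be polynomial in the number of experts. They recovered the logarithmic dependence by clipping each expert at its own threshold. But a clipped sum does not factor over its components. Their algorithms, and the later ones of Shibukawa and Ito (2026), therefore keep one weight per expert. On structured classes, the known choices have been to take exponential time or to give up the optimal rate.

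We show that this trade-off can be avoided for every dynamic program.

1. Without knowing $\theta$ or $T$, Algorithm 1 has regret $O(\sqrt{\theta T\log N})$ and uses $\tilde O(n^3)$ operations per round (Theorem 2.2). The rate is optimal on every directed acyclic graph (Proposition 4.1).
2. The same construction gives regret $O(\theta\log(NT)/\Delta)$ in stochastic environments with gap $\Delta$, and a sub-Gaussian high-probability bound (Theorems 2.4 and 2.5).
3. An oracle that runs Hedge is not enough: with subexponentially many queries, the regret can be linear (Proposition 4.2).
4. We give rigorous evidence that finite variance is the threshold for efficient minimax learning (Theorem 4.3).

The algorithm rewrites the program so that its decisions repeatedly halve the logarithm of the number of remaining solutions. It then places a small heavy-tailed learner at each decision. Decisions at the same level can be changed independently, which forces their variances to add up to $O(\theta)$.

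Section 2 states the guarantees and Section 3 compares them with earlier work. Section 4 presents the lower bounds. Section 5 gives the algorithm and proves the main theorem. Section 6 lists open questions, and the appendices contain the remaining proofs.

## 2 Preliminaries and Results

### 2.1 Dynamic Programs

A *dynamic program* of size $n$ is a directed acyclic graph on $n$ gates, one of which is the output. Each gate $g$ has a set $\mathcal S(g)$ of solutions and is of one of three kinds.

- An *input* has no children and a single solution.
- A *choice* gate has two children. A solution selects one of them and a solution of that child.
- A *join* gate has two children. A solution consists of one solution of each.

The experts $\mathcal W$ are the solutions of the output gate, and $N=|\mathcal W|$. In each round the environment assigns a real loss to every input. The loss of a solution is the sum over the inputs it uses, with multiplicity. We assume $N,T\ge2$.

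Reading choices as sums and joins as products gives a monotone arithmetic circuit for the normalizing constant of Hedge. The source-to-sink paths of a directed acyclic graph with $m$ edges form a program of size $O(m)$. Other examples are fixed-size subsets, segmentations, binary search trees, parse trees, and the reduced pure strategies of an extensive-form game with perfect recall.

### 2.2 Regret Guarantees

Let $\mathbb E_t$ denote expectation conditional on the history before $\ell_t$ is drawn. We use the moment condition of Moulin et al. (2025), applied to $\mathcal W$.

**Assumption 2.1.** For all $t$ and all $w\in\mathcal W$, $\mathbb E_t[\ell_t(w)^2]\le\theta$.

The component losses may have either sign, may be arbitrarily dependent, and may cancel each other.

Such cancellation is typical of estimated losses. Suppose that expected losses are linear in additive features $a(w)$. We see only the total loss $y_t$ of one logged solution $w_t'$, whose second moment given $w_t'$ is at most $\sigma^2$. With $\Gamma=\mathbb E_t[a(w_t')a(w_t')^\top]$, the usual unbiased estimate is $a(w)^\top\Gamma^{-1}a(w_t')y_t$. It satisfies Assumption 2.1 with $\theta=\sigma^2\max_w a(w)^\top\Gamma^{-1}a(w)$, and it has signed components even if all true losses are positive.

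**Theorem 2.2.** For every dynamic program there is an algorithm that uses $\tilde O(n^3)$ operations per round, knows neither $\theta$ nor $T$, and under Assumption 2.1 satisfies
$$R_T=O\big(\sqrt{\theta T\log N}\big).$$

Faster rates hold in self-bounded environments (Zimmert and Seldin, 2021).

**Assumption 2.3.** There are $\Delta>0$, $C\ge0$ and an optimal expert $u^\star$ such that $R_T\ge\Delta\,\mathbb E\sum_t(1-p_t(u^\star))-C$.

For i.i.d. losses with a unique best expert, this holds with $C=0$ and $\Delta$ the gap to the second best.

**Theorem 2.4.** For every dynamic program there is an algorithm that uses $\tilde O(n^2(n+T))$ operations per round, knows only $T$, and under Assumption 2.1 satisfies $R_T=O(\sqrt{\theta T\log(NT)})$. If Assumption 2.3 also holds, then
$$R_T=O\bigg(\frac{\theta\log(NT)}{\Delta}+\sqrt{\frac{C\theta\log(NT)}{\Delta}}\bigg).$$
With $\tilde O(n^3)$ operations per round, both bounds hold with $\log N\log T$ in place of $\log(NT)$.

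**Theorem 2.5.** For every dynamic program there is an algorithm that, given $\theta$, $T$ and $\delta\in(0,1)$, uses $O(n^2(n+1/\delta))$ operations per round. Under Assumption 2.1, with probability at least $1-\delta$,
$$\max_{u\in\mathcal W}\sum_{t=1}^T\mathbb E_t\big[\ell_t(p_t)-\ell_t(u)\big]=O\big(\sqrt{\theta T\log(N/\delta)}\big).$$

**Notation.** The constants in these theorems are universal. We count operations on real numbers, and $\tilde O$ hides the one-dimensional line search in the updates of Moulin et al. (2025). Preprocessing is polynomial in the per-round cost and in $\log N$. The distribution $p_t$ is represented by a recursive sampler.

## 3 Related Work

| Algorithm | Regret under Assumption 2.1 | Cost per round |
|---|---|---|
| AdaHedge (de Rooij et al., 2014), run on the program | $\sqrt{\theta T\log N}+L_T\log N$ | $n$ |
| Moulin et al. (2025); Shibukawa and Ito (2026) | $\sqrt{\theta T\log N}$ | at least $N$ |
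| Algorithm 1 | $\sqrt{\theta T\log N}$ | $n^3$ |

*Table 1. Constants and line searches are omitted. The term $L_T=\mathbb E\max_{t,w}|\ell_t(w)|$ can be of order $\sqrt{\theta nT}$ already for $n$ parallel edges.*

**Heavy-tailed online learning.** The closest work is Moulin et al. (2025), whose algorithms are our local learners. Shibukawa and Ito (2026) treat a bound $\theta$ on the $p$-th moment for $p\in(1,2]$ and attain the minimax rate $(\theta T)^{1/p}(\log N)^{1-1/p}$ adaptively. Both papers list the experts explicitly. Zhang and Cutkosky (2022) and Liu (2025) assume moments of the norm of the gradient, which Assumption 2.1 controls only up to factors depending on the dimension.

**Structured experts.** Efficient algorithms for bounded losses include those of Takimoto and Warmuth (2003), Kalai and Vempala (2005), Koolen et al. (2010), Rahmanian and Warmuth (2017) and Farina et al. (2022). For bandit shortest paths, Maiti et al. (2025) use path counts to reduce the length of all paths to $O(\log N)$. Adding up a $\sqrt{\theta T}$ bound at each vertex of such a path gives only order $\sqrt{\theta T}\log N$. Fan et al. (2025) prove a lower bound of order $\sqrt{T\log N/\log d}$ for every subset of $\{0,1\}^d$. Proposition 4.1 removes the $\log d$ for paths.

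**Techniques.** Splitting regret among local learners is the principle of counterfactual regret minimization (Zinkevich et al., 2007; Farina et al., 2019). Our rebalancing adapts depth reduction for arithmetic circuits (Valiant et al., 1983; Allender et al., 1998), with the logarithm of the number of solutions in place of the degree. Robustly estimating the increments of a hierarchy also underlies the mean estimator of Bartl and Mendelson (2025). Their hierarchy is built from approximate knowledge of the $L_2$ distances. Ours depends only on the program and works for all covariances at once.

## 4 Limits with Exponentially Many Experts

The results of this section are proved in Appendix A.

### 4.1 The Rate Is Optimal on Every Graph

**Proposition 4.1.** Fix a directed acyclic graph with $N\ge2$ source-to-sink paths, and let $T\ge\log_2N$. For every algorithm there is a deterministic sequence of edge losses with $|\ell_t(w)|\le\sqrt\theta$ for all paths $w$ such that $R_T\ge\frac15\sqrt{\theta T\log N}$.

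### 4.2 Black-Box Access to Hedge Is Not Enough

Let $\mathcal W\subset\mathbb R^d$ be finite and $\ell_t(w)=\langle w,\ell_t\rangle$. On a query $y\in\mathbb R^d$, a *Hedge oracle of precision $k$* returns three things:

- a maximizer of $\langle w,y\rangle$ over $\mathcal W$;
- a sample from the distribution proportional to $e^{\langle w,y\rangle}$;
- the normalizing constant of that distribution, with relative error at most $2^{-k/2}$.

For bounded or Gaussian losses, one query per round suffices for regret $O(\sqrt{T\log N})$.

**Proposition 4.2.** Let $T\ge k\ge1$ and $d=16T^2$. Consider an algorithm that outputs an element of $\mathcal W$ in each round and accesses $\mathcal W$ only through at most $e^{k/50}/10$ such queries. There are a set $\mathcal W$ with $\log N=O(k\log T)$, a valid oracle, and i.i.d. losses satisfying Assumption 2.1 with $\theta=1$, for which $R_T\ge T/2$.

Taking $T$ to be a large power of $k$ rules out regret $\mathrm{poly}(\log N)\sqrt T$ with polynomially many queries.

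### 4.3 A Barrier Below Two Moments

Consider $k$ tasks with $k^2$ actions each, where an expert picks one action per task. This program has size $O(k^3)$ and $\log N=2k\log k$. Arrange the losses in a matrix with one row per round and one column per action.

A statistic has *coordinate degree* at most $D$ if it is a sum of functions that each depend on at most $D$ columns (Hopkins, 2018; Kunisky, 2025). This includes every polynomial of degree $D$, even after arbitrary preprocessing of each column.

**Theorem 4.3.** Fix $p\in(1,2)$, let $k\to\infty$, and set $T=\lfloor k^{1+(2-p)^2/20}\rfloor$. There are i.i.d. environments $\mathbb Q$ and $(\mathbb P_u)_{u\in\mathcal W}$, all satisfying $\max_w\mathbb E|\ell_t(w)|^p\le121$, with the following properties. Here $\mathbb P$ is the uniform mixture of the $\mathbb P_u$.

1. If an algorithm has regret $o(T)$ uniformly over the $\mathbb P_u$, then thresholding its cumulative loss distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$.
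2. Every statistic $F$ of coordinate degree at most $\sqrt k$ satisfies
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le O(k^{-1/2})\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

At this horizon the minimax regret is $Tk^{-\Omega(1)}$ by Shibukawa and Ito (2026). An efficient algorithm within polylogarithmic factors of that rate would therefore solve the testing problem. Theorem 4.3 is a lower bound for a restricted class of statistics. It is evidence of hardness, and does not exclude all polynomial-time algorithms.

## 5 Algorithms

The obvious approach puts a learner at each choice gate. To see the difficulty, take a chain of $H$ vertices joined by edges of loss zero. Give each vertex an exit to the sink whose loss is an independent random sign. Then $N=H$ and $\theta=1$. However, the longest path meets $H-1$ learners, each facing constant variance. Their bounds sum to order $H\sqrt T$, whereas the target is $\sqrt{T\log H}$. We therefore reorganize the decisions first.

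### 5.1 Rebalancing the Program

Let $h(g)=\log|\mathcal S(g)|$, and add a vertex $\bot$ with $h(\bot)=0$. The *spine graph* has the following arcs.

- Each input has an arc to $\bot$.
- Each choice gate has one arc for each of its two children.
- Each join gate has one arc, to a child of largest $h$. The other child is the *side gate* of this arc.

There are at most $2n$ arcs, and $h$ never increases along an arc. If $(c,c')$ has side gate $s$, then

$$h(s)=h(c)-h(c')\le h(c)/2.\tag{1}$$

A *segment* is a pair $\pi=(a,b)$ with $b$ reachable from $a$, possibly by the empty path. It is *closed* if $b=\bot$ and *open* otherwise. A solution of $\pi$ is a path from $a$ to $b$ together with a solution of each side gate along it. Its loss is the total loss of these side solutions, plus the loss of the final input if the path uses an arc into $\bot$. Thus $\mathcal S(g,\bot)$ is identified with $\mathcal S(g)$.

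The *weight* of $\pi$ is $\omega(\pi)=h(a)-h(b)$. Concatenation embeds $\mathcal S(a,b)\times\mathcal S(b,\bot)$ into $\mathcal S(a,\bot)$, so $|\mathcal S(\pi)|\le e^{\omega(\pi)}$.

Fix $M\ge2n$. Call $\pi$ *small* if $\omega(\pi)\le\log M$, and *large* otherwise. Each segment has a set of at most $M$ *options*.

- The options of a small segment are its solutions.
- The options of a large segment $(a,b)$ are the arcs $(c,c')$ that lie on a path from $a$ to $b$ and satisfy
$$h(c)>\tfrac12\big(h(a)+h(b)\big)\ge h(c').$$
The *parts* of this option are $(a,c)$, $(c',b)$ and, if the arc has a side gate $s$, also $(s,\bot)$.

Every path of a large segment contains exactly one option, and an arc into $\bot$ is never one. A solution of a large segment is therefore the same as an option together with one solution of each part. Its loss is the sum of the losses of those solutions.

Applying this recursively from $(\text{output},\bot)$ gives the *tree* of an expert $u$. Each node $\nu$ carries a segment $\pi_\nu$, the option $o_\nu$ that $u$ takes there, and the corresponding portion $u_\nu\in\mathcal S(\pi_\nu)$ of $u$. The children of $\nu$ are the parts of $o_\nu$. One segment may label several nodes.

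Call a segment *active* if it occurs in the tree of some expert. Let $J\ge0$ be the least integer with $2^J\log M\ge\log N$, and let $K=\min\{M,N\}$. Active segments have at most $K$ options, and

$$2^J\log K\le2\log N.\tag{2}$$

A large active segment has *level* $j$ if $2^{-j-1}\log N<\omega(\pi)\le2^{-j}\log N$. This forces $j<J$. Small segments have level $J$. An *antichain* is a set of nodes none of which is an ancestor of another.

**Lemma 5.1.** The tree of every expert is finite. For each $j\le J$, it has at most $12\cdot2^j$ nodes of level $j$, and these form a union of two antichains.

*Proof.* Consider an option of a large segment of weight $\omega$. By (1), the weights of its parts sum to at most $\omega$. The parts $(a,c)$ and $(c',b)$ each have weight at most $\omega/2$. The side part is closed. If the segment itself is closed, then $\omega=h(a)\ge h(c)$, and (1) shows that the side part also has weight at most $\omega/2$.

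Hence weights halve at least every two steps, and the tree is finite. Moreover, a proper descendant of the same type, open or closed, has at most half the weight. So for $j<J$ the open nodes of level $j$ form an antichain, and so do the closed ones.

The weights in any antichain sum to at most $\log N$. Each of these two antichains therefore has at most $2^{j+1}$ nodes, and there are at most $4\cdot2^J$ large nodes in total. The small nodes are the leaves. They form an antichain, and there are at most $12\cdot2^J$ of them because each large node has at most three children. ∎

### 5.2 Local Learners

We run one experts algorithm on the options of each active segment. Segments with a single option need no learner.

> **Algorithm 1: Balanced local learning**
>
> **Inputs:** a dynamic program, a threshold $M\ge2n$, and an experts algorithm.
>
> **Initialize:** construct the segments and their options, and start one learner per active segment.
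>
> **For** $t=1,2,\dots$:
> 1. Obtain a distribution $p_t^\pi$ on the options of each active segment $\pi$.
> 2. Play the distribution $p_t$ that draws an option at the root and then independently solves each of its parts in the same way.
> 3. Observe $\ell_t$ and compute recursively
> $$Q_t(\pi,o)=\begin{cases}\ell_t(o)&\text{if $\pi$ is small,}\\ \sum_{\pi'\text{ part of }o}V_t(\pi')&\text{if $\pi$ is large,}\end{cases}\qquad V_t(\pi)=\sum_o p_t^\pi(o)\,Q_t(\pi,o).$$
> 4. Send the loss vector $Q_t(\pi,\cdot)$ to the learner at $\pi$.

**Running time.** There are at most $(n+1)^2$ segments, each with at most $M$ options. An option of a large segment is evaluated with $O(1)$ operations. A nonempty solution of a small segment consists of its first arc, a solution of the remaining segment, and possibly a side solution. These belong to small segments too. We can therefore tabulate the losses of all solutions of all small segments with $O(1)$ operations each. The total is $O(n^2M)$ operations per round, plus the local updates.

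By induction, $V_t(\pi)$ is the average loss of the solution drawn at $\pi$. Define the local instantaneous regret $r_t(\pi,o)=V_t(\pi)-Q_t(\pi,o)$. When we sum over the tree of $u$, the value $V_t$ of every node other than the root cancels. This gives

$$\ell_t(p_t)-\ell_t(u)=\sum_\nu r_t(\pi_\nu,o_\nu).\tag{3}$$

The noise faced by an active segment is measured by its squared diameter
$$D_t(\pi)=\max_{x,x'\in\mathcal S(\pi)}\mathbb E_t\big[(\ell_t(x)-\ell_t(x'))^2\big].$$
Both $V_t(\pi)$ and $Q_t(\pi,o)$ average the losses of solutions of $\pi$, with weights fixed before $\ell_t$ is drawn. Jensen's inequality gives, for all options $o,o'$,

$$\mathbb E_t\big[r_t(\pi,o)^2\big]\le D_t(\pi),\qquad \mathbb E_t\big[(Q_t(\pi,o)-Q_t(\pi,o'))^2\big]\le D_t(\pi).\tag{4}$$

A single $D_t(\pi)$ may be of order $\theta$. The next lemma shows that the sum over a whole level is still of that order.

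**Lemma 5.2.** Under Assumption 2.1, for the tree of every expert, every level $j$ and every round $t$, almost surely
$$\sum_{\nu\text{ of level }j}D_t(\pi_\nu)\le8\theta.$$

*Proof.* By Lemma 5.1 it suffices to prove the bound $4\theta$ for an antichain $A$. Fix two solutions $x_\nu^+,x_\nu^-\in\mathcal S(\pi_\nu)$ for each $\nu\in A$.

For $\varepsilon\in\{\pm1\}^A$, let $u^\varepsilon$ be obtained from $u$ by replacing each $u_\nu$ with $x_\nu^{\varepsilon_\nu}$. The replaced subtrees are disjoint, and the parts of an option can be solved independently. Hence $u^\varepsilon\in\mathcal W$, and
$$\ell_t(u^\varepsilon)-\ell_t(u^{-\varepsilon})=\sum_{\nu\in A}\varepsilon_\nu\big(\ell_t(x_\nu^+)-\ell_t(x_\nu^-)\big).$$
Square this identity, average over uniform signs, and take $\mathbb E_t$. We obtain
$$\sum_{\nu\in A}\mathbb E_t\big[(\ell_t(x_\nu^+)-\ell_t(x_\nu^-))^2\big]=2^{-|A|}\sum_\varepsilon\mathbb E_t\big[(\ell_t(u^\varepsilon)-\ell_t(u^{-\varepsilon}))^2\big]\le4\theta.$$
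There are finitely many choices of the pairs, so almost surely this holds for all of them. Maximizing over each pair proves the claim. ∎

### 5.3 Worst-Case Analysis

We do not know how the variance is divided within a level, and the division can change from round to round. We therefore need local learners that adapt to their own variance and pay no range term.

**Lemma 5.3** (Moulin et al., 2025, Theorems B.2 and C.1). Consider $m\ge2$ experts and arbitrary real losses. Let $q_t$ be the learner's distribution, $r_t(i)$ its instantaneous regret against $i$, and $\bar v_t=\sum_iq_t(i)r_t(i)^2$. There is a universal constant $C_0$ such that, for every $i$, `LoOT-Free FTRL` satisfies
$$\sum_tr_t(i)\le C_0\sqrt{\log m\sum_t\big(\bar v_t+r_t(i)^2\big)}+\frac{C_0}m\sum_{i'}\sqrt{\sum_tr_t(i')^2},$$
and `LoOT-Free OMD` satisfies
$$\sum_tr_t(i)\le C_0\sqrt{\log(mT)\sum_t\big(\bar v_t+r_t(i)^2\big)}.$$
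The first algorithm needs only $m$. The second needs $m$ and $T$.

*Proof of Theorem 2.2.* Run Algorithm 1 with $M=2n$ and `LoOT-Free FTRL`, and fix an expert $u$. By (4), the conditional expectations of $\bar v_t$ and of every $r_t(i)^2$ at a segment $\pi$ are at most $D_t(\pi)$. Lemma 5.3 and Jensen's inequality give a universal $C_1$ with
$$\mathbb E\sum_tr_t(\pi_\nu,o_\nu)\le C_1\sqrt{\log K\cdot\mathbb E\sum_tD_t(\pi_\nu)}.$$
Sum over the nodes of level $j$. By Cauchy–Schwarz and Lemmas 5.1 and 5.2, the result is at most
$$C_1\sqrt{12\cdot2^j\log K\cdot8\theta T}.$$
These bounds grow geometrically in $j$. Summing over $j\le J$ and using (3) and (2),
$$R_T(u)=O\big(\sqrt{\theta T\,2^J\log K}\big)=O\big(\sqrt{\theta T\log N}\big).\qquad∎$$

Theorems 2.4 and 2.5 use the same construction with other local learners and larger $M$. Their proofs are in Appendix B.

## 6 Future Work

Spanning trees and perfect matchings do not in general have small dynamic programs, and our theorems do not cover them. Proposition 4.2 shows that there is no general reduction to their sampling algorithms. It is also open whether the cost $n^3$ can be reduced to nearly linear time. For moments below two, one would like to determine the best rate attainable in polynomial time and to base the barrier on a standard hardness assumption.

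## Appendix A. Technical Results for Section 4

### A.1 Proof of Proposition 4.1

By scaling, take $\theta=1$. Delete the vertices that lie on no source-to-sink path and order the rest topologically. A *cut* is the set of edges leaving a nonempty proper initial part of this order. Every path uses exactly one edge of each cut.

A *cell* is the set of all paths containing some prescribed edges. Let $G'$ be the union of the paths in a cell. In a cut containing a prescribed edge, $G'$ has no other edge. Hence the cell is exactly the set of source-to-sink paths of $G'$.

**Step 1: every cell with at least two paths has a balanced cut.** We claim that, in some cut, no edge carries more than $2/3$ of the cell.

Suppose otherwise. Then each cut has exactly one edge carrying more than $2/3$. These edges form a path $\gamma$. Indeed, when one of them ends at a vertex $v$, the one in the next cut must start at $v$, or it would also belong to the previous cut.

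Choose a shortest portion $\gamma[a,b]$ for which $G'$ contains a different path $\gamma'$ from $a$ to $b$. Let $e$ and $e'$ be its first and last edges. By minimality, the only path from $a$ to $b$ that starts with $e$ is $\gamma[a,b]$. More than $1/3$ of the cell uses both $e$ and $e'$, and therefore contains $\gamma[a,b]$. Rerouting through $\gamma'$ maps these paths injectively to paths that avoid $e$. The latter make up less than $1/3$ of the cell, a contradiction.

A balanced cut divides a cell of size $N'$ into cells of sizes $N_1\ge N_2\ge\cdots$ with $\sum_{j\ge2}N_j\ge N'/3$. Since $\sum_{j\ge2}j^{-3}<1/3$, some $j\ge2$ has $N_j\ge N'/j^3$. With $r=\lfloor\log_2j\rfloor\ge1$, we obtain $2^r$ edges of the cut that each carry at least $2^{-6r}N'$ paths.

**Step 2: the adversary.** We use phases of random signs, as in Ben-David et al. (2009). Start with the cell of all paths and the $2^r$ edges from Step 1.

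A phase lasts $m$ rounds. Split the surviving edges into two equal halves. In each round, give one half a common uniform sign as its loss, the other half the opposite sign, and every other edge zero. At the end of the phase, keep the half with the smaller total loss. After $r$ phases one edge survives. Prescribe that edge and repeat with the new cell.

Every path has loss in $[-1,1]$, and the learner's expected loss is zero. By Step 1, the process can continue for at least $B=\lceil\frac16\log_2N\rceil$ phases. Run $B$ phases with $m=\lfloor T/B\rfloor\ge T/(2B)$, and set all later losses to zero.

Some path lies in the better half of every phase. By Khintchine's inequality its expected loss is at most
$$-B\sqrt{m/2}\le-\tfrac12\sqrt{TB}\le-\tfrac15\sqrt{T\log N}.$$
The losses do not depend on the learner, so some realization gives the claimed deterministic sequence. ∎

### A.2 Proof of Proposition 4.2

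As in Hazan and Koren (2016), we hide the best expert from the oracle. Let $\mathcal W_0$ consist of all vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$ and set $\mathcal W=\mathcal W_0\cup\{u\}$.

Let $\ell_t=-d\,u_{I_t}e_{I_t}$, where the $I_t$ are independent and uniform on $\{1,\dots,d\}$. Given $u$, we have $\mathbb E\ell_t=-u$ and $\mathbb E\langle w,\ell_t\rangle^2=\|w\|_2^2=1$ for every $w\in\mathcal W$. Playing an element of $\mathcal W_0$ costs expected regret at least $1-\sqrt{k/d}\ge3/4$ in that round.

First run the algorithm with the oracle of $\mathcal W_0$. Condition on all indices $I_t$, all revealed coordinates $u_{I_t}$, and the randomness of the algorithm and the oracle. The queries and plays are then fixed, while the other coordinates of $u$ remain independent and uniform.

Fix a query $y$. Let $s$ be the sum of its $k$ largest absolute entries, so that $\phi:=\max_{w\in\mathcal W_0}\langle w,y\rangle=s/\sqrt k$. The revealed coordinates contribute at most $Ts/(k\sqrt d)\le\phi/4$ to $\langle u,y\rangle$. Also,
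$$\|y\|_2\le s+\frac{\sqrt d\,s}k\le\frac{5\sqrt d\,s}{4k}.$$
By Hoeffding's inequality, except with probability $e^{-k/50}$, the other coordinates contribute at most $\sqrt k\|y\|_2/(5\sqrt d)\le\phi/4$. In that case $\langle u,y\rangle\le\phi/2$.

The normalizing constant $Z_0$ of $\mathcal W_0$ is at least $e^\phi$. By symmetry and Jensen's inequality, it is also at least $|\mathcal W_0|\ge2^k$. Hence
$$e^{\langle u,y\rangle}\le\sqrt{Z_0}\le2^{-k/2}Z_0.$$
The maximizer and normalizing constant for $\mathcal W_0$ are then valid answers for $\mathcal W$. Let the true oracle return them whenever they are valid. The two samples can be coupled to agree except with probability $2^{-k/2}$.

In the run with $\mathcal W_0$, the probability of ever outputting $u$ is at most $T2^{T-d}$. Thus the true run outputs $u$ with probability at most
$$\tfrac1{10}e^{k/50}\big(e^{-k/50}+2^{-k/2}\big)+T2^{T-d}\le\tfrac13.$$
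Its regret, averaged over $u$, is at least $\frac23\cdot\frac34T=T/2$. Some fixed $u$ attains this bound. ∎

### A.3 Proof of Theorem 4.3

The construction plants a set of columns whose nonzero entries lie in few rows. It resembles the planted expansion problem of Applebaum et al. (2010). Throughout, $k$ is sufficiently large.

Set $g=k^{(2-p)/20}$ and $\rho=k^{-p/20}$. Then
$$\rho^{1-p/2}g^{p/2}=1,\qquad T=\lfloor kg^{2-p}\rfloor\le k^{21/20},\qquad\rho^2\ge k^{-1/5}.$$
For $0\le s\le1/\rho$, define laws on $\{1,-g,0\}$ by
$$\mu(1)=\frac1k,\quad\mu(-g)=\frac1{kg^p},\qquad\qquad\mu_s(1)=\frac sk,\quad\mu_s(-g)=\frac s{kg},$$
with the remaining mass at zero. Each $\mu_s$ has mean zero, and $\mu$ has mean $c=(1-g^{1-p})/k$.

Every action's loss is a draw from one of these laws, minus $c$. Under $\mathbb Q$, all draws are independent with law $\mu$. Under $\mathbb P_u$, each round first draws a hidden $s$, equal to $1/\rho$ with probability $\rho$ and to zero otherwise. Given $s$, the draws are independent, with law $\mu_s$ for the actions in $u$ and $\mu$ for the others.

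**Moments.** We use the inequality $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for martingale differences (von Bahr and Esseen, 1965). An expert's loss is a sum of three terms.

- The first is a sum of at most $k$ centered draws from $\mu$. Since $\mu$ has $p$-th absolute moment $2/k$, this term has $L_p$ norm at most $8$.
- The second is a sum of at most $k$ draws from $\mu_s$. By Jensen's inequality given $s$, its $p$-th absolute moment is at most $\rho(2g/\rho)^{p/2}=2^{p/2}$.
- The third is a constant of size at most $kc\le1$.

The total $L_p$ norm is at most $11$, which gives the stated moment bound.

**Part 1.** Under $\mathbb Q$, every expert has mean loss zero. Under $\mathbb P_u$, the expert $u$ is optimal, with mean loss $-kc\to-1$. By the same moment inequality, the learner's cumulative loss differs from the sum of its conditional means by $o(T)$ in probability.

Under $\mathbb P_u$, the conditional regret in each round is nonnegative. By Markov's inequality, expected regret $o(T)$ implies that the sum of the conditional regrets is $o(T)$ in probability. The cumulative loss is therefore $-T+o(T)$ under $\mathbb P$ and $o(T)$ under $\mathbb Q$, in probability. Thresholding at $-T/2$ distinguishes them.

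**Part 2.** Define
$$\chi(s,s')=\sum_x\frac{(\mu_s(x)-\mu(x))(\mu_{s'}(x)-\mu(x))}{\mu(x)}.$$
Evaluating the three terms gives
$$\chi(1,1)\le\frac{g^{p-2}}k+\frac2{(kg)^2}\le\frac2T,\qquad\chi(s,s)\le\frac2{\rho^2k}+\frac8{\rho^2k^2}\le3k^{-4/5}.$$
By Cauchy–Schwarz, $|\chi(s,s')|\le3k^{-4/5}$.

Let $s,s'$ be independent copies of the hidden variable. Since $\chi$ is affine in each argument and $\mathbb Es=1$, we have $\mathbb E\chi(s,s')=\chi(1,1)$. The likelihood ratio of $j$ planted entries in one round has second moment $\kappa_j=\mathbb E(1+\chi(s,s'))^j$ under $\mathbb Q$.

For $j\le\sqrt k$ we have $j|\chi|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\kappa_j\le1+\frac{2j}T+9j^2k^{-8/5},\qquad\text{so}\qquad\kappa_j^T\le\exp\big(2j+9jk^{-1/20}\big)\le e^{3j}.$$

The columns are independent under $\mathbb Q$. Let $L=\sum_SL_S$ be the orthogonal Hoeffding decomposition of $L=d\mathbb P/d\mathbb Q$, indexed by sets $S$ of columns.

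The $S$-component of $d\mathbb P_u/d\mathbb Q$ vanishes unless $S\subseteq u$. When $S\subseteq u$, it is an orthogonal projection of the marginal likelihood ratio of the columns in $S$. It therefore does not depend on $u$, and its squared norm is at most $\kappa_{|S|}^T$.

There are $\binom kjk^{2j}$ sets of size $j$ contained in some expert. Each is contained in a uniform $u$ with probability $k^{-2j}$. Hence
$$\sum_{1\le|S|\le\sqrt k}\|L_S\|^2\le\sum_{1\le j\le\sqrt k}\binom kjk^{-2j}e^{3j}\le\sum_{j\ge1}(e^3/k)^j=O(1/k).$$
If $F$ has coordinate degree at most $\sqrt k$, then
$$\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F=\Big\langle F-\mathbb E_{\mathbb Q}F,\sum_{1\le|S|\le\sqrt k}L_S\Big\rangle_{\mathbb Q}.$$
Cauchy–Schwarz completes the proof. ∎

## Appendix B. Regret Analysis for the Other Local Learners

### B.1 Self-Bounded Environments: Proof of Theorem 2.4

Run Algorithm 1 with `LoOT-Free OMD`. Fix an expert $u$ and let $\epsilon_t=1-p_t(u)$. Since $p_t(u)=\prod_\nu p_t^{\pi_\nu}(o_\nu)$, every node of its tree satisfies $1-p_t^{\pi_\nu}(o_\nu)\le\epsilon_t$.

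At a node $\nu$, both the local variance $\bar v_t$ and $r_t(\pi_\nu,o_\nu)^2$ are at most
$$\sum_{o\ne o_\nu}p_t^{\pi_\nu}(o)\big(Q_t(\pi_\nu,o)-Q_t(\pi_\nu,o_\nu)\big)^2.$$
By (4), this has conditional expectation at most $\epsilon_tD_t(\pi_\nu)$. Lemma 5.3 and Jensen's inequality give
$$\mathbb E\sum_tr_t(\pi_\nu,o_\nu)\le C_0\sqrt{2\log(KT)\,\mathbb E\sum_t\epsilon_tD_t(\pi_\nu)}.$$
Summing level by level, as in the proof of Theorem 2.2, yields

$$R_T(u)\le\sqrt{A\,\mathbb E\sum_t\epsilon_t},\qquad A=O\big(\theta\,2^J\log(KT)\big).\tag{5}$$

Take $M=\max\{2n,T\}$. If $N\le M$, then $2^J\log(KT)=\log(NT)$. Otherwise $K=M\ge T$, and (2) gives $2^J\log(KT)\le4\log N$. In both cases $A=O(\theta\log(NT))$. For $M=2n$, (2) gives $A=O(\theta\log N\log T)$ instead.

The worst-case bound follows from $\epsilon_t\le1$. Under Assumption 2.3, apply (5) to $u^\star$ to obtain $R_T\le\sqrt{A(R_T+C)/\Delta}$. This implies $R_T\le A/\Delta+\sqrt{AC/\Delta}$. ∎

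### B.2 High Probability: Proof of Theorem 2.5

Take $M=\max\{2n,1/\delta\}$. Let $P$ be the total number of options of active segments, and set $\lambda=\log(2P/\delta)$.

If $N\le M$, then $P=N$ and $J=0$. Otherwise $P\le M^3$, so $\lambda\le5\log M$, and (2) gives $2^J\lambda\le10\log N$. In both cases $2^J\lambda=O(\log(N/\delta))$.

We use the function $\psi(x)=1+x+x^2/2$ from Catoni (2012). It is positive and satisfies $\psi(x)\psi(-x)\ge1$. At a segment $\pi$ of level $j$, set $\eta=\sqrt{2^j\lambda/(\theta T)}$ and use
$$q_1(o)=1,\qquad q_{t+1}(o)=q_t(o)\,\psi\big(\eta r_t(\pi,o)\big),\qquad p_t^\pi=q_t/Z_t,\qquad Z_t=\sum_oq_t(o).$$

Since $\sum_op_t^\pi(o)r_t(\pi,o)=0$, inequality (4) gives
$$\mathbb E_t\frac{Z_{t+1}}{Z_t}\le e^{\eta^2D_t(\pi)/2},\qquad\mathbb E_t\frac{q_t(o)}{q_{t+1}(o)}\le e^{-\eta\mathbb E_tr_t(\pi,o)+\eta^2D_t(\pi)/2}.$$
Write $S_\pi=\sum_tD_t(\pi)$. The nonnegative variables
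$$\frac{Z_{T+1}}{Z_1}e^{-\eta^2S_\pi/2}\qquad\text{and}\qquad\frac1{q_{T+1}(o)}\exp\Big(\eta\sum_t\mathbb E_tr_t(\pi,o)-\frac{\eta^2S_\pi}2\Big)$$
therefore have expectation at most one. Over all segments and options, there are at most $2P$ of them. By Markov's inequality and a union bound, they are all at most $e^\lambda$ with probability at least $1-\delta$.

On this event, $q_{T+1}(o)\le Z_{T+1}$ and $\log Z_1\le\lambda$ imply, for every active segment and every option,
$$\sum_t\mathbb E_tr_t(\pi,o)\le\frac{3\lambda}\eta+\eta S_\pi.$$
By Lemmas 5.1 and 5.2, level $j$ of the tree of any expert contributes at most
$$\frac{36\cdot2^j\lambda}\eta+8\eta\theta T=44\sqrt{2^j\lambda\theta T}.$$
Summing over $j\le J$ and using (3) gives $O(\sqrt{\theta T\log(N/\delta)})$, simultaneously for all experts. ∎
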